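# On the Difficulty of Maximizing Agreements with Wide Networks, and of Choosing a Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, unless NP=RP, two natural ways around the hardness of agnostic learning fail. The first is to enlarge the hypothesis class. Fix any constant $c$, and suppose that some half-space in $\mathbf R^d$ agrees with a $1-1/\log^c d$ fraction of the data. No polynomial time learner can guarantee agreement $1/2+1/\log^c d$ using ReLU networks of depth at most $\log^c d$, however large a polynomial their size is. The same holds for forests of decision trees and for nearest neighbor rules.

The second is to choose a class that suits the data. Fix a finite list of classes, each of which is the class of balls, the class of axis-aligned rectangles, or a semialgebraic class of bounded complexity that is closed under affine substitutions. We determine, up to any additive constant, the least worst-case regret with which a polynomial time rule can name the best fitting class. It is attained by a rule that sees only the fraction of positive labels. In both results the hard examples have rational coordinates of polynomial bit length and widely differing magnitudes.

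## 1 INTRODUCTION

This paper concerns the cost of agnostic learning when the learner may choose its hypothesis class. Ben-David, Eiron and Long [5] showed that for monomials, rectangles, balls and half-spaces it is NP-hard to come within some constant factor of the best agreement with a sample. They also noticed that their hard samples for one class are easy for another. This suggests two ways around the hardness: move to a much richer class, or find out which class suits the sample at hand.

Our first result is that the following task is NP-hard under randomized reductions:

> *given examples that a half-space classifies almost perfectly, find a ReLU network of polylogarithmic depth and any polynomial size that does noticeably better than guessing.*

Our second result determines how well one can choose, in polynomial time, among fixed geometric classes. In particular, unless NP=RP one cannot tell whether balls fit a sample almost perfectly and rectangles hardly at all, or the other way around.

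For monomials and half-spaces, the constants of [5] were made optimal by Feldman, Gopalan, Khot and Ponnuswami [11] and by Guruswami and Raghavendra [15]. Ten Cate [9] classifies proper learning for classes of formulas over a fixed basis. Other work lets the learner use a larger class. Feldman, Guruswami, Raghavendra and Wu [12] treat the learning of monomials by half-spaces. The closest result to ours is due to Bhattacharyya, Ghoshal and Saket [6]: it is NP-hard to weakly learn a noisy half-space by a function of a *constant* number of polynomial threshold functions of constant degree. The classical results on networks [8, 4] give the learner the architecture of the target, and Hirahara [17] allows arbitrary programs that are not much longer than the target. We know of no earlier NP-hardness result for learning half-spaces by ReLU networks of arbitrary polynomial size.

Hardness for all efficiently evaluable hypotheses is known under assumptions about random XOR formulas [10] or lattices [22]. There are obstacles to deriving it from NP-hardness [1].

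On model selection, [5] argues that choosing a class is difficult because the optimum of each class is hard to estimate. This leaves open how well one can choose. For example, the choice between half-spaces and balls is trivial although both optima are hard to estimate, since balls are never worse.

Both of our results come from a way of *locking* a number with a Boolean formula, by adding noise at many scales. If the formula is satisfiable, a linear function removes the noise. Otherwise the largest scales fix the signs in the first layer of a network, the next scales fix those in the second layer, and so on, until the output no longer depends on the number. The noise is additive, so locking never helps a class that is closed under affine substitutions. This lets us preserve the optima of many classes at once.

The lock needs a superlogarithmic hardness gap for the sparsest vector in a real subspace. Bhattiprolu, Guruswami, Lee and Ren [7] proved NP-hardness, under randomized reductions, for constant gaps. We obtain every polylogarithmic gap.

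Several ingredients are borrowed. Sums of equations with large coefficients were used against half-spaces in [11], and a gap for minimum distance was used for witness encryption in [3]. The passage from rank to weight follows Austrin and Khot [2] and [7], and Lemma 12 is a case of a lemma of Micciancio [19]. Lemma 10 combines moment matrices with Wronskians, used as in [14]. We understand that Hair and Sahai [16] obtain a logarithmic rank gap of this kind over prime fields, and we claim no novelty for that lemma.

Section 2 gives definitions and Section 3 states the results. Section 4 treats sparse vectors, Section 5 builds the lock, and Section 6 applies it to model selection.

## 2 PRELIMINARIES

A *sample* is a finite multi-set of examples from $\mathbf Q^d\times\{0,1\}$, which we identify with the uniform distribution on it. The *agreement* of $h$ with a distribution $S$ is $\Pr_{(x,y)\sim S}[h(x)=y]$. We write $\mathrm{opt}_{\mathcal H}(S)$ for the best agreement of a member of $\mathcal H$. The *label frequency* of $S$ is $\Pr[y=1]$.

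All our distributions have finite support. We may therefore allow empty balls, and empty or unbounded rectangles. Rectangles are always axis-aligned, $\log$ is to base 2, and $|x|$ is the Euclidean norm.

**Definition 1** *An $(R,W,D)$-classifier is a function $\mathbf R^d\to\{0,1\}$ computed in $R$ rounds. In each round it chooses at most $W$ real polynomials of degree at most $D$, as an arbitrary function of the earlier answers, and is told their signs ($-$, $0$ or $+$) at the input. Its output is an arbitrary function of all the answers. It is $c$-shallow if $R$, $D$ and $\log W$ are at most $\log^c d$.*

A ReLU network with $R$ layers of at most $W$ units and a thresholded output is an $(R,W,1)$-classifier. Indeed, once the signs in the earlier layers are known, the input to each unit is a known affine function of $x$. A ball is a $(1,1,2)$-classifier, and a rectangle is a $(1,2d,1)$-classifier. A forest with $W$ linear splits in total is a $(1,W,1)$-classifier, and a Euclidean nearest neighbor rule with $W$ prototypes is a $(1,W^2,1)$-classifier. Fixing some coordinates of the input does not increase $R$, $W$ or $D$.

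**Definition 2** *A classifier has* complexity $k$ *if it is a function of the signs of $k$ polynomials of degree at most $k$. A class of classifiers, defined in all dimensions, is* standard *if it is one of the following:*

- *the class of closed balls;*
- *the class of rectangles;*
- *a nonempty class of bounded complexity that is closed under affine substitutions, meaning that with $h$ it contains $h\circ F$ for every affine map $F$ from any $\mathbf R^{d'}$ into the domain of $h$.*

The third case includes half-spaces, polynomial threshold functions of a fixed degree, intersections of a fixed number of half-spaces, and fully connected ReLU networks with fixed hidden layers.

**Definition 3** *A* selector *for classes $\mathcal H_1,\dots,\mathcal H_s$ is a randomized algorithm that maps a sample $S$ to an index. If the index has distribution $\pi$, its* regret *on $S$ is*
$$\mathrm{reg}(\pi,S)=\max_j \mathrm{opt}_{\mathcal H_j}(S)-\sum_j\pi_j\,\mathrm{opt}_{\mathcal H_j}(S).$$
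*The* blind regret *of the list is*
$$\rho^*=\sup_{p}\ \min_\pi\ \sup_{S}\ \mathrm{reg}(\pi,S),$$
*where $p\in[0,1]$ is rational and $S$ ranges over the samples, of any dimension, with label frequency $p$.*

We use two standard facts. First, NP $\subseteq$ BPP implies NP=RP. Second, in a class of VC dimension $V$, all agreements are estimated to within $\epsilon$, with probability $1-1/n$, by $O((V+\log n)/\epsilon^2)$ random examples. Standard classes have VC dimension polynomial in $d$, and a ReLU architecture has VC dimension polynomial in its number of weights [13]. We ignore the exponentially small errors made in sampling with fair coins.

To handle rectangles we use the following result.

**Theorem 4** ([12]) *For every $\eta>0$ it is NP-hard to distinguish samples over the Boolean cube on which some monomial has agreement at least $1-\eta$ from those on which every half-space has agreement at most $1/2+\eta$.*

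## 3 MAIN RESULTS

Throughout, $c$ is a fixed positive integer, and $o(1)$ refers to the length of the input formula.

**Theorem 5** *There is a randomized polynomial time reduction that maps a formula $\varphi$ to a polynomial time sampler for a distribution $T$ on $\mathbf Q^d\times\{0,1\}$. With probability $1-o(1)$ the following hold for $\epsilon=1/\log^c d$.*

1. *If $\varphi$ is satisfiable, some half-space has agreement at least $1-\epsilon/2$ with $T$.*
2. *Otherwise, every $c$-shallow classifier has agreement at most $1/2+\epsilon/2$ with $T$.*

Running a learner on $T$ and testing its output on fresh examples gives the first part of the next corollary. Drawing a large sample from $T$ gives the second.

**Corollary 6** *Assume NP≠RP, and let $\epsilon=1/\log^c d$.*

1. *Consider learners that run in time polynomial in the bit length of an example and output an efficiently evaluable $c$-shallow classifier. No such learner achieves agreement $1/2+\epsilon$, with probability $2/3$, on every distribution on which some half-space has agreement at least $1-\epsilon$.*
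2. *Let $\mathcal H$ be a class of $c$-shallow classifiers with VC dimension polynomial in $d$. No polynomial time algorithm distinguishes samples on which some half-space has agreement at least $1-\epsilon$ from samples with $\mathrm{opt}_{\mathcal H}\le 1/2+\epsilon$.*

For model selection we obtain matching upper and lower bounds.

**Theorem 7** *Fix a finite list of standard classes, with blind regret $\rho^*$, and fix $\epsilon>0$. Some polynomial time selector that uses only the label frequency has regret at most $\rho^*+\epsilon$ on every sample. If NP≠RP, no polynomial time selector has regret at most $\rho^*-\epsilon$ on every sample.*

Two cases show how large the regret can be. In the second, the models grow with the input. Let $\mathcal D_n$ be the ReLU networks with $\lceil\log^2 n\rceil$ hidden layers of two units each, and let $\mathcal W_n$ be those with one hidden layer of $n$ units. Say that $\mathcal H$ *beats* $\mathcal H'$ on $S$ if $\mathrm{opt}_{\mathcal H}(S)\ge 1-\epsilon$ and $\mathrm{opt}_{\mathcal H'}(S)\le 1/2+\epsilon$.

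**Theorem 8** *Assume NP≠RP and fix $\epsilon\in(0,1/4)$. For each pair below, no randomized polynomial time algorithm can tell with bounded error which class beats the other, given a sample on which one of them does.*

1. *Balls and rectangles; likewise half-spaces and rectangles.*
2. *$\mathcal D_n$ and $\mathcal W_n$, where $n$ is given in unary with the sample.*

## 4 SPARSE VECTORS IN REAL SUBSPACES

In this section we prove the following.

**Theorem 9** *There is a randomized polynomial time reduction that maps a formula $\varphi$ of length $n$ to a list of vectors in $\mathbf Z^N$ and a number $\delta\ge 1/\mathrm{poly}(n)$. With probability $1-o(1)$ the following hold, where $a$ is uniform on the list.*

1. *If $\varphi$ is satisfiable, some $w\neq0$ has $\Pr[w\cdot a\ne0]\le\delta/\log^c n$.*
2. *Otherwise, every real $w\ne 0$ has $\Pr[w\cdot a\neq 0]\ge\delta$.*

### 4.1 GADGET CONSTRUCTION FOR SPARSE VECTORS

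By the NP-completeness of exact cover, we may replace $\varphi$ by a system $Ex=\mathbf 1$ in unknowns $x\in\{0,1\}^n$, where $E$ is a 0/1 matrix. After padding, $n$ is a large power of two that is polynomially related to, and at least, the original length. Put
$$k=n^4,\qquad m=k^5,\qquad r=\log m,\qquad g=\lceil\sqrt r\,\rceil .$$
Choose the following independently:

- a $gk\times m$ 0/1 matrix $A$, whose entries are independently 1 with probability $p=r^2/k$;
- an $n\times m$ 0/1 matrix $C$, whose entries are independently 1 with probability $\theta=1/(n^2k)$;
- a uniformly random $v^*\in\{0,1\}^m$ of weight $k$.

Let $s=Av^*$. In the variables $v_0$ and $v=(v_1,\dots,v_m)$, let $\mathcal Q$ consist of these quadratic forms:

- $v_i(v_i-v_0)$ for $1\le i\le m$;
- $(Cv)_j\,((Cv)_j-v_0)$ for $1\le j\le n$;
- each coordinate of $Av-v_0s$ and of $ECv-v_0\mathbf 1$, multiplied by each of $v_0,\dots,v_m$.

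A *solution* is a common real zero $\bar v=(v_0,v)$ of $\mathcal Q$ with $v_0=1$. If there is a solution, then $Cv$ is an exact cover.

Next we linearize. For $0\le j<r$, let $\lambda_j(t)$ be the $j$th derivative of the vector $(1,t,\dots,t^m)$. For each $\alpha\in\mathbf N^r$ with sum $r$, introduce an unknown symmetric $(m+1)\times(m+1)$ matrix $X_\alpha(t)$, whose entries are real polynomials in $t$ of degree at most $rm$. Let $\mathcal X$ be the space of families $X=(X_\alpha)$ that satisfy
$$\sum_{i,j}q_{ij}X_\alpha(t)_{ij}=0\quad\text{for all }\alpha\text{ and all }\textstyle\sum q_{ij}v_iv_j\in\mathcal Q,\tag{1}$$
$$X_{\beta+e_i}(t)\,\lambda_j(t)=X_{\beta+e_j}(t)\,\lambda_i(t)\quad\text{for all }i,j<r\text{ and all }\beta\text{ with sum }r-1.\tag{2}$$
There are at most $4^r=m^2$ indices $\alpha$. Thus (1) and (2) are polynomially many linear equations on the coefficients, and an integer basis of $\mathcal X$ can be computed in polynomial time.

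A solution $\bar v$ gives the member
$$X_\alpha(t)=\bar v\bar v^{\top}\prod_j(\lambda_j(t)\cdot\bar v)^{\alpha_j}\tag{3}$$
of $\mathcal X$. It is nonzero because $\lambda_0(t)\cdot\bar v$ is a nonzero polynomial.

### 4.2 ANALYZING THE REDUCTION

Let $Y(X)\subseteq\mathbf R^{m+1}$ be the span of the columns of $X_\alpha(t)$, over all $\alpha$ and all real $t$.

**Lemma 10** *If $\mathcal Q$ has no solution, then $\dim Y(X)>r$ for every nonzero $X\in\mathcal X$.*

**Proof:** Suppose that $Y=Y(X)$ has dimension $\ell$, where $1\le\ell\le r$. We first claim that the products of members of $\mathcal Q$ with forms of degree $r$ span all forms of degree $r+2$ on $Y$.

If $v_0$ vanishes on $Y$, take $\ell$ of the variables as coordinates on $Y$. Their squares are restrictions of members of $\mathcal Q$, and every monomial of degree $r+2$ is divisible by one of these squares.

Otherwise, take $v_0$ and $\ell-1$ other variables as coordinates, and set $v_0=1$. Reduction modulo the polynomials $v_i^2-v_i$ does not increase degrees. So it suffices to generate the multilinear indicator $\chi_b$ of each $b\in\{0,1\}^{\ell-1}$. Some $q\in\mathcal Q$ is nonzero at the point of $Y$ with coordinates $b$. The product $q\chi_b$ has degree at most $\ell+1$ and reduces to a nonzero multiple of $\chi_b$. Homogenizing proves the claim.

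The Wronskian of linearly independent real polynomials is not identically zero. Apply this to the polynomials $\lambda_0(t)\cdot \bar v$, with $\bar v$ ranging over a basis of $Y$. It follows that, for all but finitely many $t$, the forms $\lambda_j(t)\cdot\bar v$ span all linear forms on $Y$. Fix such a $t$.

By (2) and the symmetry of the matrices, the number
$$\lambda_{j_1}^\top X_{e_{j_3}+\dots+e_{j_{r+2}}}\lambda_{j_2}$$
is symmetric in $j_1,\dots,j_{r+2}$. It therefore defines a linear functional $L$ on the forms of degree $r+2$ in indeterminates $\xi_0,\dots,\xi_{r-1}$. If $\sum b_j\lambda_j$ is orthogonal to $Y$, then $L$ vanishes on the multiples of $\sum b_j\xi_j$. Hence, under the substitution $\xi_j=\lambda_j\cdot\bar v$, the functional $L$ is well defined on the forms of degree $r+2$ on $Y$. Every vector is a combination of the $\lambda_j$ modulo $Y^\perp$, so for all $u,u'$,
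$$L\Big((u\cdot\bar v)(u'\cdot\bar v)\prod_j(\lambda_j\cdot\bar v)^{\alpha_j}\Big)=u^\top X_\alpha u'.$$
By (1) and the claim, $L=0$. So every $X_\alpha(t)$ vanishes for all but finitely many $t$, which contradicts $X\neq0$. ∎

**Lemma 11** *With probability $1-o(1)$, every matrix formed by at most $gk/4$ columns of $A$ has a real kernel of dimension less than $r$.*

**Proof:** Real rank is at least rank modulo 2, so we work over $\mathbf F_2$. A vector of weight $j\le k/r$ is in the kernel of $A$ with probability
$$\Big(\frac{1+(1-2p)^j}{2}\Big)^{gk}\le e^{-gk\min(pj,1)/4}\le e^{-grj/4}.$$
There are at most $2^{rj}$ such vectors, and $g\to\infty$. So with probability $1-o(1)$, all nonzero kernel vectors have weight more than $k/r$.

Now fix an $r$-dimensional subspace $V$ whose nonzero vectors all have weight more than $k/r$. A row of $A$ is orthogonal to $V$ with probability
$$2^{-r}\sum_{v\in V}(1-2p)^{\mathrm{weight}(v)}\le 2^{-r}+e^{-2r}\le2^{1-r}.$$
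At most $(m2^r)^{gk/4}=2^{rgk/2}$ subspaces of dimension $r$ are supported on $gk/4$ coordinates. Since $2^{rgk/2}\,2^{(1-r)gk}=o(1)$, the lemma follows. ∎

**Lemma 12** *Fix $x\in\{0,1\}^n$. With probability $1-o(1)$, some $v\in\{0,1\}^m$ of weight $k$ has $Av=s$ and $Cv=x$.*

**Proof:** By the Chernoff bound, with probability $1-o(1)$ all columns of $A$ have weight at most $2gr^2$. On 0/1 vectors of weight $k$, the map $v\mapsto Av$ then takes at most
$$\binom{2gkr^2+gk}{gk}\le (e(2r^2+1))^{gk}=k^{o(k)}$$
values. There are at least $(m/k)^k=k^{4k}$ such vectors. So with probability $1-o(1)$ the fiber $Z$ containing $v^*$ has at least $k^{3k}$ members. We view these as $k$-element sets.

Choose a maximal set $J$ that is contained in at least a $k^{-2|J|}$ fraction of the members of $Z$. Let $Z'=\{S\setminus J: J\subseteq S\in Z\}$. Then $|Z'|\ge k^k$, so its members have size $k'\ge k/5$. By maximality, each set $I$ is contained in at most a $k^{-2|I|}$ fraction of them. Thus, for independent uniform $S,S'\in Z'$,
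$$\mathbf E\,2^{|S\cap S'|}\le(1+k^{-2})^k=1+o(1).$$

Consider the events $C\mathbf 1_S=x$ and $C\mathbf 1_{S'}=x$, where $|S\cap S'|=j$. We bound the ratio of their joint probability to the product of their probabilities, row by row. A row with $x_i=0$ contributes $(1-\theta)^{-j}$. A row with $x_i=1$ needs either a single 1 in $S\cap S'$, or a single 1 in each of $S\setminus S'$ and $S'\setminus S$. It contributes at most $(1-\theta)^{-j}(1+j/(k'^2\theta))$. For large $n$ the ratio is therefore at most
$$\exp\big(jn(2\theta+25/n^2)\big)\le2^j .$$

By Chebyshev's inequality, with probability $1-o(1)$ some $S\in Z'$ has $C\mathbf 1_S=x$. Also $C\mathbf 1_J=0$, except with probability at most $nk\theta=1/n$. Take $v=\mathbf 1_{S\cup J}$. ∎

**Proof of Theorem 9:** Call $i\in\{1,\dots,m\}$ *active* in $X$ if row $i$ of some $X_\alpha(t)$ is not identically zero. If $\varphi$ is satisfiable, Lemma 12 and (3) give a nonzero $X\in\mathcal X$ with $k$ active indices.

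Suppose that $\varphi$ is unsatisfiable, and let $X\in\mathcal X$ be nonzero. By (1), every $\bar v\in Y(X)$ has $Av=v_0s$. If at most $gk/4$ indices were active, Lemma 11 would give $\dim Y(X)\le r$, contrary to Lemma 10. So more than $gk/4$ indices are active.

If $\mathcal X=\{0\}$, output $N=1$, the single vector $1$, and $\delta=1$. Otherwise write $X$ in an integer basis of $\mathcal X$, with coordinate vector $w$. The coefficients that occur in row $i$ of the matrices are integer linear forms $f_{i,1},\dots,f_{i,M}$ in $w$. List the forms
$$\sum_j b^jf_{i,j}\qquad(1\le i\le m,\ \ 1\le b\le2M).$$
If $i$ is inactive, all $2M$ of its forms vanish at $w$. If it is active, at least half do not. So in the satisfiable case some $w\neq0$ makes at most a $k/m$ fraction of the list nonzero. In the unsatisfiable case every $w\ne0$ makes at least a $\delta_0=gk/(8m)$ fraction nonzero.

Finally, list all tensor products of $2c+1$ vectors from this list, and put $\delta=\delta_0^{2c+1}$. Contracting one factor of a nonzero tensor with a random vector of the original list leaves it nonzero with probability at least $\delta_0$. This gives part 2. In the satisfiable case, the tensor power of $w$ makes at most a $\delta(8/g)^{2c+1}$ fraction nonzero. For large $n$ this is at most $\delta/\log^cn$. ∎

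## 5 HALF-SPACES AND SHALLOW CLASSIFIERS

### 5.1 GADGET CONSTRUCTION FOR HALF-SPACES

Let $\varphi$ have length $n$. Put $R=D=\lceil\log^cn\rceil$ and $W=2^R$, and apply Theorem 9 with exponent $4c$. Let $\nu$ be the distribution of $\pm a$, where $a$ is uniform on the list and the sign is uniform. Let $U\ge1$ be an integer bound on $\|a\|_1$, and put
$$\tau=\frac1{2NU^{N+1}},\qquad\Lambda=\frac8{\tau^2},\qquad K_0=\Big\lceil\frac{16}\delta\big(D+\ln(R^2W)\big)\Big\rceil,\qquad K=RK_0 .$$

The reduction chooses a uniform vector in $\{1,\dots,n\}^N$ and divides it by $nN$. Call the result $e$, so that $\|e\|_1\le1$. The *lock* of a number $z\in[-1,1]$ is the random vector
$$u+ze,\qquad\text{where } u=\sum_{j=1}^K\Lambda^jb_j$$
and $b_1,\dots,b_K$ are drawn independently from $\nu$. All the numbers involved have polynomial bit length.

### 5.2 ANALYSIS OF THE HALF-SPACE REDUCTION

In this paragraph and the next two lemmas, assume that part 2 of Theorem 9 holds. Then for all $w$,
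$$\Pr_{b\sim\nu}\big[\,|w\cdot b|\ge\tau U\|w\|_\infty\big]\ge\delta.\tag{4}$$
Otherwise more than a $1-\delta$ fraction of the list would have $|w\cdot a|<\tau U\|w\|_\infty$, and by part 2 these vectors would span $\mathbf R^N$. Cramer's rule, applied to $N$ independent ones, gives $\|w\|_\infty\le NU^{N-1}\cdot\tau U\|w\|_\infty<\|w\|_\infty$, a contradiction.

For a nonzero polynomial $P$, let $M_i(x)$ be the largest absolute value at $x$ of a partial derivative of $P$ of order $i$. The *order of $P$ at $(x,\rho)$* is the least $i$ that maximizes $\rho^iM_i(x)$. It is at most the degree of $P$.

**Lemma 13** *Let $P$ have order $\ell$ at $(x,\rho)$.*

1. *If $\ell=0$, then $P$ has constant sign on the $\ell_1$ ball of radius $\rho/2$ about $x$.*
2. *Let $v=(\tau\rho/(2U))\,b$ with $b\sim\nu$. The order at $(x+v,\rho/\Lambda)$ is at most $\ell$. If $\ell>0$, it is less than $\ell$ with probability at least $\delta/2$.*

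**Proof:** Let $V=\rho^\ell M_\ell(x)$, which is positive. Suppose that $\|v\|_1\le\gamma\rho$, and let $P'$ be a partial derivative of order $i$. The term of degree $j$ in the Taylor expansion of $P'(x+v)$ has absolute value at most
$$\|v\|_1^jM_{i+j}(x)/j!\le\rho^{-i}V\gamma^j/j!.\tag{5}$$
If $\ell=0$ and $\gamma=1/2$, this gives $|P(x+v)-P(x)|\le(\exp(1/2)-1)|P(x)|<|P(x)|$, proving part 1.

For part 2, take $\gamma=\tau/2\le1/4$, and write $V_i=(\rho/\Lambda)^iM_i(x+v)$. By (5),
$$V_\ell\ge\tfrac12\Lambda^{-\ell}V,\qquad\text{and}\qquad V_i\le\tfrac32\Lambda^{-i}V\ \text{ for all }i.$$
Since $\Lambda>3$, the order does not increase.

Suppose that $\ell>0$. Some derivative $P'$ of order $\ell-1$ has a gradient $w$ at $x$ with $\|w\|_\infty=\rho^{-\ell}V$. By (4), with probability at least $\delta$ we have $|w\cdot v|\ge2\gamma^2\rho^{1-\ell}V$. Since $\nu$ is symmetric, $|P'(x)+w\cdot v|$ obeys the same lower bound with probability at least $\delta/2$.

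By (5), the remaining Taylor terms total at most $\gamma^2\rho^{1-\ell}V$. In this event,
$$V_{\ell-1}\ge\gamma^2\Lambda^{1-\ell}V=2\Lambda^{-\ell}V,$$
which exceeds $V_i$ for every $i\ge\ell$. ∎

**Lemma 14** *For every $(R,W,D)$-classifier $h$, with probability at least $1-1/R$ over $u$, the function $z\mapsto h(u+ze)$ is constant on $[-1,1]$.*

**Proof:** Reveal $b_K,b_{K-1},\dots,b_1$ in that order. Put $x_j=\sum_{i>j}\Lambda^ib_i$ and $\rho_j=2U\Lambda^j/\tau$. The passage from $(x_j,\rho_j)$ to $(x_{j-1},\rho_{j-1})$ is the step of Lemma 13. Whatever $b_j,\dots,b_1$ and $z$ turn out to be,
$$\|u+ze-x_j\|_1\le2U\Lambda^j\le\rho_j/2 .$$
So once a polynomial has order 0, its sign at $u+ze$ is determined by the vectors revealed so far, and is the same for all $z$.

Divide the steps into $R$ phases of $K_0$ steps each. Suppose that the first $i-1$ phases have determined the answers of the first $i-1$ rounds in this way. Then the polynomials of round $i$ are fixed before phase $i$ begins. We may ignore zero polynomials.

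Each of the others has order at most $D$. While its order is positive, each step lowers it with conditional probability at least $\delta/2$. Since $\delta K_0/2\ge2D$, the Chernoff bound shows that its order is still positive after the phase with probability at most
$$\exp(-\delta K_0/16)\le1/(R^2W).$$
A union bound over the $W$ polynomials and $R$ phases completes the proof. ∎

We can now sum up the properties of the lock.

**Lemma 15** *With probability $1-o(1)$ over the reduction, the following hold.*

1. *If $\varphi$ is satisfiable, some $w$ has $w\cdot e=1$ and $\Pr[w\cdot u=0]\ge1-1/R$.*
2. *Otherwise, the conclusion of Lemma 14 holds.*

**Proof:** Only part 1 remains. Take $w$ from Theorem 9. With probability at least $1-1/n$ we have $w\cdot e\neq0$, and we rescale $w$. Since $K=O(R^2/\delta)$, for large $n$ we get
$$\Pr[w\cdot u\ne0]\le K\delta/\log^{4c}n\le1/R.\qquad∎$$

**Proof of Theorem 5:** Use the lock with exponent $c+1$, and pad it with zeros to dimension $d=\max(N,n)$. Since $\log d=O(\log n)$, we have $R\ge2\log^cd$ for large $n$. In particular, every $c$-shallow classifier is an $(R,W,D)$-classifier.

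To draw from $T$, choose $y$ uniformly and let $x$ be the lock of $2y-1$. If $\varphi$ is satisfiable, the half-space $w\cdot x\ge0$ has agreement at least $1-1/R$. Otherwise every $c$-shallow $h$ has $h(u+e)=h(u-e)$ with probability at least $1-1/R$, so its agreement is at most $1/2+1/(2R)$. ∎

## 6 COMPUTATIONAL ASPECTS OF MODEL SELECTION

Fix a list of standard classes. Choose $k\ge2$ so that all their members, other than rectangles, have complexity $k$. Also fix a dimension $r$ and an integer $B\ge1$. We will lock points of $[-B,B]^r$ so that, when the formula is satisfiable, no class in the list gains or loses agreement. The integer $t$ below is a large constant, and the constants in $O(1/t)$ do not depend on it.

### 6.1 GADGET CONSTRUCTION FOR RECTANGLES

Rectangles need a second lock. Apply Theorem 4 to $\varphi$ with $\eta=1/t^2$. If the label frequency is not within $\eta$ of $1/2$, then $\varphi$ is satisfiable, and we replace the sample by $\{(0,0),(1,1)\}$.

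Let $F_-$ be the set of literals falsified by a random negative example, and define $F_+$ likewise for a positive example. A monomial is a set $L$ of literals. Put
$$\alpha(L)=\Pr[L\cap F_-\neq\emptyset],\qquad\beta(L)=\Pr[L\cap F_+\ne\emptyset].$$
If $\varphi$ is satisfiable, some $L$ has $\alpha(L)\ge1-3\eta$ and $\beta(L)\le3\eta$. Otherwise $\alpha(L)\le\beta(L)+4\eta$ for all $L$, because monomials are half-spaces and the agreement of $L$ is at least $(1+\alpha(L)-\beta(L))/2-\eta$.

For $z\in[-B,B]^r$ we define a random vector $G(z)$. Its coordinates are indexed by $(i,\lambda,l,\sigma)$, where $i\le t$ is called the *slice*, $\lambda$ is a literal, $l\le r$ and $\sigma=\pm1$. Let $N'$ be the number of coordinates, and let $\Gamma=(N'+1)^k+B+1$.

- Give each coordinate the value $-\Gamma^{g}$, where the exponents $g$ are independent and uniform in $\{1,\dots,k(k+1)N't\}$.
- Draw a uniform slice $i^*$, a set $F_-$, and the union $F$ of $t$ independent copies of $F_+$.
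- Overwrite coordinate $(i^*,\lambda,l,\sigma)$ with $B+1$ if $\lambda\in F$, and with $\sigma z_l$ if $\lambda\in F_-\setminus F$.

When we compare $G(z)$ with $G(0)$, both use the same random choices.

**Lemma 16** *Let $z\in[-B,B]^r$.*

1. *If $\varphi$ is satisfiable, then for each rectangle $h$ there is a rectangle $h'$, not depending on $z$, with $\Pr[h'(G(z))\ne h(z)]=O(1/t)$.*
2. *If $\varphi$ is unsatisfiable, every rectangle $h$ has $\Pr[h(G(z))\ne h(G(0))]=O(1/t)$.*
3. *For any $\varphi$, every $h$ of complexity $k$ has $\Pr[h(G(z))\ne h(G(0))]=O(1/t)$.*

**Proof:** For part 1, write $h$ on $[-B,B]^r$ as a conjunction of conditions $\sigma z_l\le b_{l,\sigma}$ with $b_{l,\sigma}\ge-B-1$. Take the good monomial $L$. Let $h'$ require coordinate $(i,\lambda,l,\sigma)$ to be at most $b_{l,\sigma}$ whenever $\lambda\in L$. Then $h'(G(z))=h(z)$ provided that $L$ meets $F_-$ and misses $F$. This fails with probability at most $3\eta(t+1)$.

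For part 2, suppose first that some interval of $h$, say in slice $i$, has left endpoint greater than $-\Gamma$. Then $h$ rejects both points unless $i^*=i$, which has probability $1/t$.

Otherwise fix $i^*$, and let $L$ be the set of literals that have an interval in slice $i^*$ with right endpoint less than $B+1$. If $L$ meets $F$, both points are rejected. If $L$ misses $F_-$, every coordinate that depends on $z$ lies in its interval. So, with $\beta=\beta(L)$, the two values differ with probability at most
$$(\beta+4\eta)(1-\beta)^t\le1/t+4\eta.$$

Part 3 is an isolation argument, as in [18]. Fix a nonzero polynomial of degree at most $k$. Consider the logarithms, to base $\Gamma$, of the absolute values of its terms before any coordinate is overwritten.

Fix the exponents $g$ of all coordinates but one. The largest logarithm among the terms of degree $j$ in that coordinate has the form $c_j+jg$. Two of these functions differ by less than 1 for at most $k(k+1)$ integers $g$. Distinct terms differ in the degree of some coordinate. So, by a union bound over the coordinates, with probability at least $1-1/t$ one term exceeds each of the others by a factor of at least $\Gamma$.

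With probability at least $1-k/t$, that term involves no coordinate of slice $i^*$. Overwriting does not increase absolute values, and there are fewer than $\Gamma$ terms. So this term determines the sign at both $G(z)$ and $G(0)$. A union bound over the $k$ polynomials of $h$ completes the proof. ∎

### 6.2 PRESERVING THE OPTIMA OF ALL THE CLASSES

**Lemma 17** *Fix samples $S_1,\dots,S_q$ with a common label frequency, and fix $\epsilon>0$. There is a randomized polynomial time algorithm that maps formulas $\varphi_1,\dots,\varphi_q$ to a sample $T$ with the following property. If $\varphi_i$ is the only satisfiable formula, then with probability $1-o(1)$,*
$$|\mathrm{opt}_{\mathcal H}(T)-\mathrm{opt}_{\mathcal H}(S_i)|\le\epsilon\quad\text{for every class }\mathcal H\text{ in the list.}$$

**Proof:** Scaling a sample or padding it with zero coordinates does not change the optimum of a standard class. So we may assume that all the points are integer points of $[-B,B]^r$. Pad the formulas to a common length $n$. By uniform convergence it suffices to construct an efficiently samplable distribution $T$.

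Draw a label $y$ with the common frequency. Independently for each $j$, draw a point $z_j$ from $S_j$ conditioned on the label $y$, and draw a uniform mask $\mu_j\in\{1,\dots,t\}^r$. Put
$$c_j=z_j+\mu_j,\qquad p_j=\Big(z_j,\ \ \mu_jz_j^\top,\ \ |\mu_j|^2+\sum_{l\ne j}|c_l|^2\Big).$$

The entries of $p_j$ are bounded by a constant. Divide them by this constant, and lock each one with the lock of Section 5 for $\varphi_j$, with exponent 2. Use the same $e$ and fresh noise for each entry, and call the result $L_j$. Let $G_j$ be the vector $G(z_j)$ for $\varphi_j$. The example is $(x,y)$, where
$$x=(c_1,\dots,c_q,\ \kappa L_1,\dots,\kappa L_q,\ \kappa G_1,\dots,\kappa G_q).$$
Here $\kappa=2^{-\mathrm{poly}(n)}$ is so small that the scaled blocks always contribute at most $1/n$ to $|x|^2$.

*No class loses.* By Lemma 15, a linear function of $x$ equals $p_i$ with probability $1-o(1)$. In particular it recovers $z_i$, which handles the classes closed under affine substitutions. Rectangles are handled by part 1 of Lemma 16.

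Now consider an optimal ball for $S_i$. Write it as $|z|^2+b\cdot z+b_0\le0$, with the left side nonzero at every point of $S_i$. We have
$$|z_i|^2=\sum_l|c_l|^2-2\,\mathrm{tr}(\mu_iz_i^\top)-\Big(|\mu_i|^2+\sum_{l\neq i}|c_l|^2\Big).$$
The first sum is within $1/n$ of $|x|^2$, and the rest is linear in $p_i$. So there is an affine function $f$ such that $|x|^2+f(x)$ is within $1/n$ of $|z_i|^2+b\cdot z_i+b_0$ whenever $p_i$ is recovered. For large $n$, the ball $|x|^2+f(x)\le0$ then gives the same answer as the original ball.

Thus $\mathrm{opt}_{\mathcal H}(T)\ge\mathrm{opt}_{\mathcal H}(S_i)-O(1/t)-o(1)$ in every case.

*No class gains.* Fix $h\in\mathcal H$. For each $j\neq i$, replace the numbers locked in $L_j$ by 0, one at a time. With all else fixed, $h$ restricted to one lock is a rectangle or has complexity $k$. By Lemma 15, each replacement changes the value of $h$ with probability $o(1)$.

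Next, for each $j\ne i$, replace $z_j$ by 0 in $G_j$. By Lemma 16, this changes the value of $h$ with probability $O(1/t)$. Now $z_j$ and $\mu_j$ enter $x$ only through $c_j$. Replacing $c_j$ by $\mu_j$ moves the distribution by at most $rB/t$ in total variation.

After these changes, $x=\Phi(z_i)$ for a random affine map $\Phi$ that is independent of $(z_i,y)$. If $\mathcal H$ is closed under affine substitutions, then $h\circ\Phi\in\mathcal H$. Each coordinate of $\Phi(z)$ depends on at most one coordinate of $z$, so the preimage of a rectangle is a rectangle.

For the same reason, the columns of the linear part of $\Phi$ are orthogonal. They also have equal norms, since every coordinate of $z$ occurs in $c_i$, $L_i$ and $G_i$ with the same multi-set of coefficients. So the preimage of a ball is a ball.

In every case, $h\circ\Phi$ has agreement at most $\mathrm{opt}_{\mathcal H}(S_i)$ with $S_i$. Hence $\mathrm{opt}_{\mathcal H}(T)\le\mathrm{opt}_{\mathcal H}(S_i)+O(1/t)+o(1)$. Taking $t$ large completes the proof. ∎

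### 6.3 ANALYSIS OF SELECTORS

The last step is a pruning argument from the theory of selective sets [20].

**Lemma 18** *Fix $q\ge2$. Suppose that a randomized polynomial time algorithm, given $q$ formulas of which exactly one is satisfiable, names an unsatisfiable one with probability $1-o(1)$. Then NP=RP.*

**Proof:** By repeating the algorithm and taking the most frequent answer, we can make its error exponentially small. By [23], it suffices to find the satisfying assignment of a formula $\varphi$ that has exactly one.

Keep a list of prefixes of assignments, starting with the empty prefix. At each stage, extend every prefix by one bit in both ways. While the list has at least $q$ members, divide it into $q$ nonempty groups. Let $\varphi_j$ say that $\varphi$ holds and that the prefix lies in group $j$, and delete the group that the algorithm names. The list never exceeds $2q$ members, and with high probability the correct prefix is never deleted. ∎

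**Proof of Theorem 7:** For the upper bound, take a fine grid of rational frequencies. For each grid point, store a rational $\pi$ that nearly attains the minimum in Definition 3. On input $S$, use the $\pi$ of the nearest grid point. If this point is at distance $\eta$, we can reach its frequency by replicating $S$ and relabeling an $\eta$ fraction of the examples. This changes every regret by at most $2\eta$.

For the lower bound we may assume that $\rho^*\ge\epsilon$. Choose $p$ such that every $\pi$ has regret more than $\rho^*-\epsilon/4$ on some sample of frequency $p$. The set of distributions $\pi$ is compact and regret is continuous in $\pi$, so finitely many samples $S_1,\dots,S_q$ suffice. Here $q\ge2$, since on any one sample some $\pi$ has regret 0. The optima of these samples are rational constants.

Suppose that a selector has regret at most $\rho^*-\epsilon$ on every sample. Given formulas of which only $\varphi_i$ is satisfiable, construct $T$ by Lemma 17 with accuracy $\epsilon/10$. Run the selector repeatedly on $T$, to find a distribution $\hat\pi$ within $\epsilon/10$ of its output distribution in $\ell_1$. With probability $1-o(1)$,
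$$\mathrm{reg}(\hat\pi,S_i)\le\rho^*-\epsilon+3\epsilon/10<\rho^*-\epsilon/4 .$$
So an index $j$ that maximizes $\mathrm{reg}(\hat\pi,S_j)$ differs from $i$. By Lemma 18, NP=RP. ∎

**Proof of Theorem 8:** For part 1, let $S_1$ consist of the positive points $(j,j+1/4)$ and the negative points $(j,j-1/4)$, for $j=1,\dots,t$. A half-space classifies it perfectly, and therefore so does a large ball. A rectangle separates the two points of at most two pairs, so its agreement is at most $1/2+1/t$.

Let $S_2$ be the distribution of $(G(2y-1),y)$, where $y$ is uniform, $r=1$, and $\varphi$ is a fixed satisfiable formula. Its probabilities are rational, so it is a sample. By parts 1 and 3 of Lemma 16, some rectangle has agreement $1-O(1/t)$, while balls and half-spaces have agreement at most $1/2+O(1/t)$. Both samples have label frequency $1/2$. Take $t$ large, and apply Lemmas 17 and 18.

For part 2, let $\ell=\lceil\log^2n\rceil$, with $n$ even. Let $S_1$ be uniform on the points $j/2^\ell$ with $0\le j<2^\ell$, labeled by $j\bmod2$. As in [21], the $\ell$th iterate of the map $z\mapsto2\max(z,0)-4\max(z-1/2,0)$ computes the label, so $\mathcal D_n$ fits perfectly. A member of $\mathcal W_n$ changes its value $O(n)$ times on the line, so its agreement is at most $1/2+o(1)$.

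Let $S_2$ consist of the points $1/n,2/n,\dots,1$, grouped into pairs. The two points of each pair receive opposite labels, in random order. The class $\mathcal W_n$ fits these labels by interpolation. On the line, $\mathcal D_n$ has VC dimension polylogarithmic in $n$. By Sauer's lemma and Hoeffding's inequality, its optimum is at most $1/2+o(1)$ with probability $1-o(1)$.

Given $\varphi_1,\varphi_2$ of length $n$, draw a uniform label $y$, and then draw $z_1$ and $z_2$ independently from $S_1$ and $S_2$ conditioned on $y$. Let $x$ consist of the lock of $z_1$ for $\varphi_1$ and the lock of $z_2$ for $\varphi_2$, both with exponent 3.

Suppose that only $\varphi_i$ is satisfiable. By Lemma 15, a linear function recovers $z_i$ with probability $1-o(1)$. Also, replacing the other locked number by 0 changes the agreement of any member of either class by $o(1)$. After that replacement, $x$ is an affine function of $z_i$ for each value of the noise. Both classes are closed under affine substitutions, so both optima are within $o(1)$ of their values on $S_i$. Uniform convergence and Lemma 18 complete the proof. ∎

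Ben-David, Eiron and Long [5] asked whether a good fit and a low computational cost always go together. Theorem 8 gives a negative answer when the fit is only nearly exact. On its samples, a constant hypothesis is nearly optimal for the losing class. A good hypothesis in the winning class cannot always be found efficiently, since finding one would reveal the winner.

## 7 CONCLUSION

We have shown that, unless NP=RP, noisy half-spaces remain hard to learn weakly with ReLU networks of any polynomial size and polylogarithmic depth. Under the same assumption, no efficient way of choosing among fixed standard classes improves by a constant, in the worst case, on counting the labels.

Several questions remain. Our examples have coordinates of widely differing magnitudes, and the proofs do not apply to Boolean data. They also do not cover smooth activations such as the sigmoid, or networks of polynomial depth. The depth that the lock resists is limited by the gap in Theorem 9, so a polynomial gap there would extend Theorem 5 to depth $d^{\gamma}$ for some $\gamma>0$. Finally, we do not know whether Theorem 7 holds for all classes of polynomial VC dimension that are closed under affine substitutions.

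## References

[1] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.

[2] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Transactions on Information Theory*, 60(10), 2014.

[3] O. Barta, Y. Ishai, R. Ostrovsky, and D. J. Wu. On succinct arguments and witness encryption from groups. *CRYPTO*, 2020.

[4] P. Bartlett and S. Ben-David. Hardness results for neural network approximation problems. *Theoretical Computer Science*, 284(1), 2002.

[5] S. Ben-David, N. Eiron, and P. M. Long. On the difficulty of approximately maximizing agreements. *COLT*, 2000. Also in *Journal of Computer and System Sciences*, 66(3), 2003.

[6] A. Bhattacharyya, S. Ghoshal, and R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. *COLT*, 2018. arXiv:1707.01795.

[7] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. *FOCS*, 2025.

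[8] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1), 1992.

[9] B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

[10] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[11] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2), 2009.

[12] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41(6), 2012. arXiv:1012.0729.

[13] P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[14] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36(2), 2016.

[15] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39(2), 2009.

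[16] I. Hair and A. Sahai. Witness encryption via prime-order generic groups. Preprint, 2026.

[17] S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

[18] A. Klivans and D. Spielman. Randomness efficient identity testing of multivariate polynomials. *STOC*, 2001.

[19] D. Micciancio. The shortest vector in a lattice is hard to approximate to within some constant. *SIAM Journal on Computing*, 30(6), 2001.

[20] A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13, 1979.

[21] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[22] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

[23] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.
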